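# A short analysis of on-line learning from a moving teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A student in on-line learning may be supervised by a teacher that is itself still learning. For noisy linear perceptrons, Miyoshi and Okada calculated the learning curves of this system and showed that the student can generalize better than its moving teacher. We give a shorter proof. One linear combination of the student and the moving teacher learns directly from the true teacher, at the student's learning rate. Consequently, all the order parameters follow from a single scalar equation, and the student's advantage can be read off from its solution. The proof covers all times, learning rates and noise variances, and includes self-averaging. It also gives a necessary and sufficient condition for the student to be better in the steady state.

**Key words:** on-line learning, generalization error, moving teacher, linear perceptron

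## 1 Introduction

In on-line learning, a machine updates its weights from each example once and then moves on to the next [1]. If the examples are noisy and the learning rate is constant, the weights keep fluctuating around the true rule. A second machine trained on the outputs of the first therefore has a moving teacher. It is natural to ask whether this student can come closer to the true rule than its only source of information does.

Miyoshi and Okada [2] answered this question for linear perceptrons. Their main result has three parts:

1. In the thermodynamic limit, the order parameters and generalization errors are explicit functions of time.
2. A slowly learning student can have a smaller generalization error than the moving teacher. As its learning rate tends to zero, its steady state tends to the true teacher.
3. A steady state exists when both learning rates lie between 0 and 2, and errors diverge when a rate is negative or exceeds 2.

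Their derivation takes self-averaging as given, evaluates nine averages, and integrates five coupled differential equations. The solution contains six auxiliary constants, and the two machines are compared by plotting it. The same method was later applied to nonlinear perceptrons [3]. Related questions are now studied under the name of weak-to-strong generalization [4].

The tools we need are standard. Gradient learning of a linear perceptron is the least-mean-square (LMS) algorithm, whose second moments obey closed recursions for Gaussian inputs [5]. The correlation between two LMS filters that learn the same target in parallel, at different rates, is central to the analyses of combined filters in [6, 7]. Our Eq. (9) is a formula of that kind. Rigorous conditions for self-averaging were given by Reents and Urbanczik [8]; see [9] for least squares with general input covariance. Section 3.3 uses the idea of [8] that the thermodynamic limit is a small-step limit for the order parameters.

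In this paper, we observe that the two machines connected in series are, after a linear change of variables, two machines learning in parallel. We have not seen this reduction used for the model. It removes the coupled integration, and it makes part 2 follow by inspection. We prove all three parts without invoking any result of the works above.

## 2 Model

We use the model of [2]. The true teacher $A$, the moving teacher $B$ and the student $J$ are vectors in $\mathbb R^N$. The components of $A$ and of the initial values $B^0,J^0$ have law $\mathcal N(0,1)$. At step $m$, an input and three noises are drawn:

$$
x^m\sim\mathcal N(0,I/N),\qquad n^m\sim\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_A^2,\sigma_B^2,\sigma_J^2).
$$

All these random variables are independent. Let $V^m=(A,B^m,J^m)$ be the $N\times3$ matrix of weights. The three outputs form the vector

$$
o^m=(o_A^m,o_B^m,o_J^m)^\top=(V^m)^\top x^m+n^m .
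$$

The moving teacher learns from the true teacher, and the student learns from the moving teacher, both by gradient descent on the squared error. We abbreviate their constant learning rates as $a=\eta_B$ and $b=\eta_J$. Then

$$
B^{m+1}=B^m+a\,(o_A^m-o_B^m)\,x^m,\qquad
J^{m+1}=J^m+b\,(o_B^m-o_J^m)\,x^m. \tag{1}
$$

Equivalently,

$$
V^{m+1}=V^m-x^m(o^m)^\top M,\qquad
M=\begin{pmatrix}0&-a&0\\0&a&-b\\0&0&b\end{pmatrix}. \tag{2}
$$

The thermodynamic limit is $N\to\infty$ with $t=m/N$ fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\langle\cdot\rangle$ for a mean, and $\langle\cdot\rangle_m$ for the mean over $x^m,n^m$ with the past held fixed.

## 3 Theory

### 3.1 Generalization error

The order parameters are the entries of the Gram matrix $Q^m=(V^m)^\top V^m/N$. In the notation of [2],

$$
r_B=Q_{12},\quad r_J=Q_{13},\quad r_{BJ}=Q_{23},\quad l_B^2=Q_{22},\quad l_J^2=Q_{33}.
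$$

In the limit we have $Q_{11}=1$, so the direction cosines are $R_B=r_B/l_B$, $R_J=r_J/l_J$ and $R_{BJ}=r_{BJ}/(l_Bl_J)$. The squared distances

$$
d_B=\frac{\|B-A\|^2}{N},\qquad d_J=\frac{\|J-A\|^2}{N},\qquad d_{BJ}=\frac{\|J-B\|^2}{N} \tag{3}
$$

are linear functions of $Q$.

A generalization error is half the mean squared difference of two outputs for a fresh input and fresh noises. The output vector has covariance $Q+\Sigma$, so the errors for the pairs $(A,B)$, $(A,J)$ and $(B,J)$ are

$$
\epsilon_{Bg}=\frac{d_B+\sigma_A^2+\sigma_B^2}{2},\qquad
\epsilon_{Jg}=\frac{d_J+\sigma_A^2+\sigma_J^2}{2},\qquad
\epsilon_{BJg}=\frac{d_{BJ}+\sigma_B^2+\sigma_J^2}{2}. \tag{4}
$$

### 3.2 Differential equation of the order parameters and its solution

Put $h=V^\top x$, so that $o=h+n$, omitting the step index. Multiplying Eq. (2) by its transpose gives

$$
\Delta:=N(Q^{m+1}-Q^m)=-ho^\top M-M^\top oh^\top+\|x\|^2M^\top oo^\top M. \tag{5}
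$$

Since $\langle xx^\top\rangle=I/N$ and $\langle\|x\|^2xx^\top\rangle=(1+2/N)I/N$,

$$
\langle\Delta\rangle_m=F(Q^m)+\frac2N M^\top Q^mM,\qquad
F(Q):=-QM-M^\top Q+M^\top(Q+\Sigma)M. \tag{6}
$$

The limiting equation, justified in Section 3.3, is thus

$$
\frac{dQ}{dt}=F(Q),\qquad Q(0)=I. \tag{7}
$$

The key step is to use the vectors

$$
e=(1,0,0)^\top,\qquad p=(-1,1,0)^\top,\qquad q=(-a,\,b,\,a-b)^\top, \tag{8}
$$

which satisfy $Me=0$, $Mp=ap$ and $Mq=bq$. Here $Ve=A$ and $Vp=B-A$. For $a\ne0$, we also have $Vq=a(K-A)$, where

$$
K=\frac{bB+(a-b)J}{a}.
$$

If $o_K$ is the same combination of $o_B$ and $o_J$, then Eq. (1) gives $K^{m+1}=K^m+b\,(o_A^m-o_K^m)\,x^m$. Thus **$K$ learns directly from the true teacher at the student's rate.**

Write $[u,v]=u^\top Q(t)v$. Whenever $Mu=\alpha u$ and $Mv=\beta v$, Eq. (7) becomes the scalar equation

$$
\frac{d}{dt}[u,v]=-\lambda\,[u,v]+s,\qquad \lambda=\alpha+\beta-\alpha\beta,\qquad s=\alpha\beta\,u^\top\Sigma v .
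$$

Its solution is

$$
[u,v]=(u\cdot v)\,\mathrm e^{-\lambda t}+s\,\frac{1-\mathrm e^{-\lambda t}}{\lambda}, \tag{9}
$$

where the fraction means $t$ if $\lambda=0$. For reference, the coefficients are as follows.

| $u,v$ | $\lambda$ | $u\cdot v$ | $s$ |
|---|---|---|---|
| $e,e$ | $0$ | $1$ | $0$ |
| $e,p$ | $a$ | $-1$ | $0$ |
| $e,q$ | $b$ | $-a$ | $0$ |
| $p,p$ | $\lambda_a:=a(2-a)$ | $2$ | $a^2(\sigma_A^2+\sigma_B^2)$ |
| $p,q$ | $\mu:=a+b-ab$ | $a+b$ | $ab(a\sigma_A^2+b\sigma_B^2)$ |
| $q,q$ | $\lambda_b:=b(2-b)$ | $a^2+b^2+(a-b)^2$ | $b^2\bigl(a^2\sigma_A^2+b^2\sigma_B^2+(a-b)^2\sigma_J^2\bigr)$ |

By Eq. (8), $V(q-bp)=(a-b)(J-A)$ and $V(q-ap)=(a-b)(J-B)$. For $a\ne b$, bilinearity therefore gives

$$
d_B=[p,p],\qquad
d_J=\frac{[q,q]-2b[p,q]+b^2[p,p]}{(a-b)^2},\qquad
d_{BJ}=\frac{[q,q]-2a[p,q]+a^2[p,p]}{(a-b)^2}, \tag{10}
$$

and

$$
\begin{gathered}
r_B=1-\mathrm e^{-at},\qquad r_J=1+\frac{b\,\mathrm e^{-at}-a\,\mathrm e^{-bt}}{a-b},\qquad
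r_{BJ}=r_B+r_J-1+\frac{[p,q]-b[p,p]}{a-b},\\
l_B^2=d_B+2r_B-1,\qquad l_J^2=d_J+2r_J-1 .
\end{gathered} \tag{11}
$$

The solution of the linear equation (7) is continuous in $(a,b)$, so the case $a=b$ is obtained by letting $b\to a$. **Equations (4) and (9)–(11) give every order parameter and generalization error at every time.**

### 3.3 Self-averaging

We now justify Eq. (7). Fix $T$, and let $C$ denote constants that depend only on $a,b,\Sigma,T$.

Every centered Gaussian vector $g$ satisfies $\langle\|g\|^8\rangle\le105\langle\|g\|^2\rangle^4$, by Minkowski's inequality applied to $\sum_i g_i^2$. Given the past, $x$, $h$ and $o$ are such vectors, with mean squared norms $1$, $\operatorname{tr}Q^m$ and $\operatorname{tr}(Q^m+\Sigma)$. Equation (5) and the Cauchy–Schwarz inequality therefore give

$$
\langle\|\Delta\|^2\rangle_m\le C(1+\|Q^m\|^2).
$$

For $m\le NT$, put $D^m=Q^m-Q(m/N)$. By Taylor's formula, its increment is

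$$
H:=D^{m+1}-D^m=\frac{\Delta-F(Q(m/N))}{N}+O(N^{-2}),
$$

with a deterministic remainder. Since $F$ is affine and $\|Q^m\|\le C+\|D^m\|$, Eq. (6) and the bound on $\Delta$ yield

$$
\|\langle H\rangle_m\|\le\frac CN\|D^m\|+\frac C{N^2},\qquad
\langle\|H\|^2\rangle_m\le\frac{C}{N^2}(1+\|D^m\|^2).
$$

Expanding $\|D^m+H\|^2$ and using $2\|D^m\|\le1+\|D^m\|^2$, we obtain

$$
\langle\|D^{m+1}\|^2\rangle\le\Bigl(1+\frac CN\Bigr)\langle\|D^m\|^2\rangle+\frac C{N^2}.
$$

The initial weights give $\langle\|D^0\|^2\rangle=12/N$. Iterating at most $NT$ times proves

$$
\max_{m\le NT}\bigl\langle\|Q^m-Q(m/N)\|^2\bigr\rangle\le\frac CN. \tag{12}
$$

This completes the proof of part 1.

## 4 Results and discussion

From now on, all quantities refer to the thermodynamic limit unless $N$ is mentioned.

**The student can be better than the moving teacher.** Let $0<a,b<2$. Then $\lambda=1-(1-\alpha)(1-\beta)$ is positive in every row of the table except the first. In these rows, $[u,v]\to s/\lambda$ as $t\to\infty$. For $a\ne b$, there is thus a steady state, in which $r_B=r_J=1$ and

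$$
[p,p]=\frac{a(\sigma_A^2+\sigma_B^2)}{2-a},\qquad
[p,q]=\frac{ab(a\sigma_A^2+b\sigma_B^2)}{\mu},\qquad
[q,q]=\frac{b\,q^\top\Sigma q}{2-b}. \tag{13}
$$

Fix $a$ and let $b\to0$. Each term in the numerator of $d_J$ in Eq. (10) is $O(b)$, while the denominator tends to $a^2$. Hence $d_J\to0$: the student approaches the true teacher in both direction and length. The distance $d_B$ does not depend on $b$. By Eq. (4), the steady errors satisfy $\epsilon_{Jg}<\epsilon_{Bg}$ for all sufficiently small $b>0$, provided that

$$
\sigma_J^2<\sigma_B^2+\frac{a}{2-a}(\sigma_A^2+\sigma_B^2). \tag{14}
$$

For example, this holds whenever $\sigma_J=\sigma_B>0$, and it holds for the parameters used in [2]. This proves part 2.

The conclusion also applies to individual runs. For such $b$ and each sufficiently large fixed $t$, Eq. (12) and Chebyshev's inequality show that the student is better at step $\lfloor Nt\rfloor$ with probability $1-O(1/N)$.

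**Stability and divergence.** The steady state also exists when $0<a=b<2$. Since $M$ is triangular, Eq. (7) is a triangular system for the entries of $Q$. The entry $Q_{11}$ is constant, and the other five have diagonal coefficients $-a,-b,-\lambda_a,-\mu,-\lambda_b$. These are negative throughout $(0,2)^2$. Hence $Q(t)$ converges there, and its limit is continuous in $(a,b)$.

Suppose that $b\notin[0,2]$, so that $\lambda_b<0$. The last row of $M$ is $(0,0,b)$, so

$$
Q(t)-\operatorname{diag}(0,0,\mathrm e^{-\lambda_bt})
$$

also solves $dQ/dt=F(Q)$. By the argument of Section 3.3, it is the limiting Gram matrix for the initial value $J^0=0$, and so it is positive semidefinite. Therefore $d_J,d_{BJ}\ge\mathrm e^{-\lambda_bt}$, and both $\epsilon_{Jg}$ and $\epsilon_{BJg}$ diverge.

Suppose that $a\notin[0,2]$. Then $d_B\ge2\mathrm e^{-\lambda_at}$ grows exponentially, so $\epsilon_{Bg}$ diverges. For $\epsilon_{BJg}$, only the case $b\in[0,2]$ remains. In that case $[q,q]$ grows at most linearly, and divergence follows from the triangle inequality

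$$
|a-b|\sqrt{d_{BJ}}\ge|a|\sqrt{d_B}-\sqrt{[q,q]}.
$$

This proves part 3.

**The exact threshold.** A little more algebra determines exactly when the student is better. Let $0<a,b<2$, and assume that the noise variances are not all zero. Substitute Eq. (13) into the numerator of $d_J$, and use

$$
2\mu-\lambda_a-\lambda_b=\mu^2-\lambda_a\lambda_b=(a-b)^2 .
$$

The coefficients of $\sigma_A^2$ and $\sigma_B^2$ become, respectively,

$$
a^2b^2\Bigl(\frac1{\lambda_a}+\frac1{\lambda_b}-\frac2\mu\Bigr)=\frac{ab(2-\mu)(a-b)^2}{(2-a)(2-b)\mu},
$$

$$
b^2\Bigl(\frac a{2-a}+\frac b{2-b}-\frac{2ab}\mu\Bigr)=\frac{2b^2(a-b)^2}{(2-a)(2-b)\mu}.
$$

The same substitution in Eq. (11) gives $r_{BJ}$. The steady values are

$$
d_J=\frac b{2-b}\left(\sigma_J^2+\frac{a(2-\mu)\sigma_A^2+2b\sigma_B^2}{(2-a)\mu}\right),\qquad
r_{BJ}=1+\frac{ab\bigl((1-a)\sigma_A^2-\sigma_B^2\bigr)}{(2-a)\mu}. \tag{15}
$$

By continuity, these also hold at $a=b$. The three functions

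$$
\frac b{2-b},\qquad \frac b\mu=\frac1{a/b+1-a},\qquad \frac{2-\mu}{2-b}=1-a+\frac a{2-b}
$$

are positive and strictly increasing in $b\in(0,2)$. The first and third diverge as $b\to2$. Hence $d_J$ increases strictly from $0$ to $\infty$, and Eq. (4) gives the following criterion.

> **If Eq. (14) holds, there is a unique $b_*\in(0,2)$ at which $d_J=d_B+\sigma_B^2-\sigma_J^2$, and the steady errors satisfy $\epsilon_{Jg}<\epsilon_{Bg}$ exactly when $0<b<b_*$. If Eq. (14) fails, then $\epsilon_{Jg}>\epsilon_{Bg}$ for every $b\in(0,2)$.**

In the steady state, $l_B=1/R_B=\sqrt{1+d_B}$ and $l_J=1/R_J=\sqrt{1+d_J}$. The lengths and direction cosines therefore change order together, at $d_J=d_B$. As $b\to0$, Eq. (15) gives $l_J\to1$, $R_J\to1$ and $R_{BJ}\to R_B$. As $b\to2$, the overlap $r_{BJ}$ stays bounded. Thus $l_J$, $\epsilon_{Jg}$ and $\epsilon_{BJg}$ diverge, while $R_J$ and $R_{BJ}$ tend to zero. This is the transition described in [2].

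**Comparison with the original solution.** The figures of [2] use $a=1$ and $(\sigma_A^2,\sigma_B^2,\sigma_J^2)=(0.2,0.3,0.4)$. For these values,

$$
d_B=\frac12,\qquad d_J=\frac{3b(1+b)}{5(2-b)},\qquad b_*=\frac{\sqrt{73}-5}{6}\approx0.591,
$$

and the direction cosines cross at $b=2/3$. The text of [2] quotes $0.58$ and $0.70$, but its formulas give the values found here. The initial dip of $R_{BJ}$ in those figures follows from Eq. (7), which gives $R_{BJ}'(0)=b\bigl(1-a(1+\sigma_B^2)\bigr)=-0.3\,b$.

Expanding Eq. (11) reproduces Eqs. (50)–(60) of the arXiv version of [2], with one correction. The coefficient of $\mathrm e^{-\mu t}$ in $r_{BJ}$, called $E$ there, should be

$$
E=\frac1{a-b}\left(a+b-\frac{ab(a\sigma_A^2+b\sigma_B^2)}{\mu}\right).
$$

The printed Eq. (57) exceeds this by $b(1-a)/\mu$, which is inconsistent with $r_{BJ}(0)=0$ in general. The difference vanishes at $a=1$ and does not affect the steady state, so the figures and conclusions of [2] stand.

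## 5 Conclusion

For noisy linear perceptrons, a suitable combination of the student and the moving teacher learns directly from the true teacher. This reduces the dynamics to one scalar equation, which gives all the learning curves of Miyoshi and Okada. The student's steady squared distance from the true teacher is $O(\eta_J)$, while that of the moving teacher is independent of $\eta_J$. A sufficiently slow student therefore generalizes better than its moving teacher precisely when Eq. (14) holds.
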